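# Context Evaluation Takes as Much Data as Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

The contexture theory of Zhai et al. scores a context by its top singular values, on the premise that these are much cheaper to estimate than the singular functions an encoder must learn. We show that in the worst case they are not, even when the augmentation is known exactly. For every nondegenerate augmentation acting independently on $n$ tokens, estimating the top singular value to constant accuracy takes $\exp(nC+\Theta(\sqrt n))$ unlabeled inputs, where $C$ is the Shannon capacity per token. For masking that keeps $k$ of $L$ patches with $Q$ values each, it takes $\Theta(Q^k)$ inputs as $Q\to\infty$. Samples of the same order suffice to learn an encoder that competes with all bounded features. The second lower bound holds even with access to the exact kernel, and even for deciding whether the data consist of perfectly separated classes or have nearly the top singular value of pure noise. Its proof uses covers of high-dimensional expanders.

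## 1 Introduction

Pretraining is expensive, and the augmentation must be chosen before it starts. Can a small pilot sample tell us whether an augmentation will produce a useful representation? If not, how much data does the decision need, and which property of the augmentation sets that amount?

The contexture theory [ZYT+25] makes these questions precise. An input $X$ and a context variable $A$ define a conditional expectation operator, whose top singular functions form an optimal encoder for the tasks compatible with the context. To compare contexts, Zhai et al. propose a metric $\tau$ computed from the top $d_0$ singular *values*. They argue that $\Theta(d_0\log d_0)$ inputs suffice for this, whereas the singular *functions* usually require the whole training set (their Section 5.2 and Appendix D).

That estimate rests on bounds from [SWCK05], whose constants grow with the supremum of the kernel. For common augmentations this supremum is exponential in the input length. This alone does not settle the matter, because a property of an object can often be estimated from far less data than the object itself. A birthday argument, for example, only forces the square root of the number of distinguishable views. We show that there is essentially no saving.

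In Section 3 we give one estimator that both evaluates a context and learns its contexture. In Section 4 we show that for memoryless augmentations its sample size is optimal even for evaluation alone, and that **the exponent is the Shannon capacity of the augmentation**. In Section 5 we prove a stronger statement for patch masking: **telling an ideal spectrum from that of noise needs a constant fraction of the data that suffice for pretraining**. In particular, $\tau$ cannot be estimated from less.

### 1.1 Related Work

Spectral analyses of self-supervised learning go back to [HWGM21]. The closest upper bound is [ZLR+24, Theorem 2]. It controls the error of pretraining on $m$ inputs by a multiple of $\kappa^2/\sqrt m$, where $\kappa^2$ is the supremum of the kernel. For uniform data on $\{0,1\}^n$ with mask ratio $\alpha$, this asks for $(2-\alpha)^{2n}$ inputs. For bounded features, our bound is $2^{(1-\alpha)n+O(\sqrt n)}$ for every data distribution.

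Two earlier lower bounds concern a known augmentation and unknown data. Wang [Wan23] tests one manifold against two, where the difficulty comes from a separation that shrinks with the sample size. Goldfeld et al. [GGNP20] show that estimating entropy after Gaussian smoothing needs exponentially many samples, without matching exponents. We know of no earlier tight bound for the singular values of a given augmentation. In other models, covariance spectra can be estimated in an averaged sense from sublinear samples [KV17], while quantum spectrum estimation is almost as hard as tomography [FOW26].

Our proofs borrow several ideas. The upper bound uses the soft-covering calculation of [HV93]. The capacity lower bound combines moment matching [RRSS09, WY16] with threshold decoding near capacity [PPV10]. The patch lower bound uses the complexes of Kaufman and Oppenheim [KO18]. Covers of such complexes are known to obstruct agreement tests [DD24], and hiding a partition from a sparse sample is familiar from block models [MNS15], which correspond to keeping one patch out of two. Here we compress the vertex names of a cover so that it fills a constant fraction of all possible views.

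## 2 Definitions and Examples

The input space $\mathcal X$ and the view space $\mathcal A$ are finite. The augmentation $W(a|x)=P^+(a|x)$ is **known**, so views can be generated at no cost. The data distribution $P$ is unknown, and we observe $m$ i.i.d. inputs from it. Computation is unrestricted.

Let $P_A$ be the law of the view $A$. The expectation operator $(Wg)(x)=\mathbb E[g(A)\mid x]$ maps $L^2(P_A)$ to $L^2(P)$. Its adjoint is $(W^*f)(a)=\mathbb E[f(X)\mid a]$. It has singular values $1=s_0\ge s_1\ge\cdots$ and right singular functions $\nu_0\equiv1,\nu_1,\dots$. The kernel of $WW^*$ is the **dual kernel**
$$k_X^+(x,x')=\sum_{a}\frac{W(a|x)W(a|x')}{P_A(a)}.$$

Write $\tilde f$ for $f$ minus its mean. Given an encoder $\Phi:\mathcal X\to\mathbb R^d$, let $(f_j)$ be an orthonormal basis for the span of its centered coordinates. Its **ratio trace** is $\mathrm{RT}(\Phi)=\sum_j\|W^*f_j\|^2$. This is at most $s_1^2+\dots+s_d^2$, with equality when $\Phi$ learns the contexture [ZYT+25, Appendix C].

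### 2.1 Examples of Augmentations

**Memoryless augmentations.** Here $W=w^{\otimes n}$ for a fixed channel $w$ between finite alphabets. Let $C$ be its capacity in nats, $p$ a capacity-achieving input law, and $p_A$ the output law. For a single token $X\sim p$ with view $A$, let $\rho$ be the top nontrivial singular value and let $V=\mathrm{Var}\log\frac{w(A|X)}{p_A(A)}$.

We call $w$ **nondegenerate** if $\rho<1$ and $V>0$, which also implies $\rho>0$. Every $w$ with positive entries and $C>0$ qualifies. So does masking each token of an alphabet $\Sigma$, $|\Sigma|\ge2$, with probability $\alpha\in(0,1)$. In that case $C=(1-\alpha)\log|\Sigma|$ and $\rho^2=1-\alpha$.

**Patch masking.** Here $\mathcal X=[Q]^L$ and $A=(S,X_S)$, where $S$ is a uniformly random $k$-subset of $[L]$. Each patch is visible with probability $k/L$, so
$$\|W^*f\|^2\ge \tfrac kL\|f\|^2\quad\text{for every function $f$ of a single patch.}\tag{1}$$
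Thus $s_1^2\ge k/L$ unless $P$ is a point mass. Independent patches attain this minimum.

### 2.2 The Evaluation Problem

Under patch masking, one arbitrarily rare input that shares no patch with the others already forces $s_1=1$. To exclude lower bounds of this trivial kind, we only ask an evaluator to notice bounded features.

**Definition 1.** For $B\ge1$, let
$$\Lambda_d^B(P)=\max\Big\{\mathrm{Tr}\,\mathrm{Cov}_P[W\Psi]\ :\ \Psi:\mathcal A\to\mathbb R^d,\ \max_a\|\Psi(a)\|_2\le B,\ \mathrm{Cov}_{P_A}[\Psi]\preceq I\Big\}.$$

We have $\Lambda_d^B\le s_1^2+\dots+s_d^2$ by (2) in Appendix A. Equality holds if $\nu_1^2+\dots+\nu_d^2\le B^2$ everywhere.

**Definition 2.** A **$(B,\eta)$-evaluator** is an estimator $\hat\lambda$ such that for every $P$, with probability at least $2/3$,
$$\Lambda_1^B(P)-\eta\le\hat\lambda\le s_1^2(P)+\eta.$$
Let $m^*(B,\eta)$ be the smallest sample size for which one exists.

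Any $\eta$-accurate estimator of $s_1^2$ is such an evaluator, so lower bounds on $m^*$ apply to it as well.

## 3 Learning the Contexture from Samples

We say that $W$ is **$(K,\delta)$-dominated** if some distribution $R$ on $\mathcal A$ satisfies
$$\Pr_{A\sim W(\cdot|x)}\big[W(A|x)>K R(A)\big]\le\delta\quad\text{for all }x.$$
This condition does not involve the data.

**Theorem 3 (Proof in Appendix A).** *Let $W$ be $(K,\delta)$-dominated. Let $\hat P$ be the empirical distribution of $m$ inputs, and let $\hat\Psi$ attain $\Lambda_d^B(\hat P)$. Put $\epsilon=84dB^2(\delta+\sqrt{K/m})$. For every $P$, with probability at least $2/3$,*
$$|\Lambda_d^B(\hat P)-\Lambda_d^B(P)|\le\epsilon\qquad\text{and}\qquad \mathrm{RT}(W\hat\Psi)\ge\Lambda_d^B(P)-2\epsilon .$$

Fix $d$, $B$ and $\epsilon$. Patch masking is $(Q^k,0)$-dominated by the uniform distribution, so $O(Q^k)$ inputs suffice both to evaluate and to learn.

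For a memoryless augmentation, take $R=p_A^{\otimes n}$ and $\iota(x,a)=\log\frac{W(a|x)}{R(a)}$. Every token $x_i$ satisfies $D_{\rm KL}(w(\cdot|x_i)\,\|\,p_A)\le C$ [Gal68, Theorem 4.5.1]. Hence for every $x$, the variable $\iota(x,A)$ is a sum of $n$ independent bounded terms with total mean at most $nC$. By Chebyshev's inequality, $W$ is $(e^{nC+O(\sqrt{n/\delta})},\delta)$-dominated. So $e^{nC+O(\sqrt n)}$ inputs suffice for both tasks.

## 4 Evaluating Memoryless Contexts

The next result shows that giving up the encoder, and asking for a single number, does not improve this exponent.

**Theorem 4 (Proof in Appendix B).** *Let $w$ be nondegenerate and let $0<\eta<\frac14\min\{\rho^2,1-\rho^2\}$. There is $B_0$ such that for every fixed $B\ge B_0$, as $n\to\infty$,*
$$\log m^*(B,\eta)=nC+\Theta(\sqrt n).$$

For example, if each of $n$ bits is masked with probability $1/2$, then estimating $s_1^2$ within $0.1$ needs more than $2^{n/2}$ inputs for large $n$.

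The proof compares a nearly product distribution with a random code of rate close to capacity. In the code, a view identifies its input about half of the time, which raises $s_1^2$ to about $(1+\rho^2)/2$ or more. We conceal the code by adding atoms of vanishing total mass to both distributions. These atoms also lie near the decoding threshold, so in the first distribution they cannot push $s_1^2$ above $\max\{\rho^2,1/2\}+o(1)$.

## 5 Evaluating Patch Masking

### 5.1 Perfect Classes or Noise

One might hope that coarser questions are easier, or that exact kernel values would help, as in kernel PCA. For patch masking, neither changes the answer.

**Theorem 5 (Proof in Appendix C).** *Fix $L\ge3$, $1\le k<L$, $\eta>0$, and $d\ge1$ with $d+1$ a power of two. There is $c>0$ such that for all large $Q$ there are two priors $\mathcal P_0,\mathcal P_1$ over distributions on $[Q]^L$ with the following properties.*

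1. *Every $P$ drawn from $\mathcal P_0$ has $s_1^2\le k/L+\eta$.*
2. *Every $P$ drawn from $\mathcal P_1$ consists of $d+1$ equally likely classes, and every view determines the class. Moreover $s_1=\dots=s_d=1$, with $\pm1$-valued singular functions, and $s_{d+1}^2\le k/L+\eta$.*
3. *One fixed function on $\mathcal X\times\mathcal X$ agrees with the dual kernel of every such $P$ on its support.*
4. *For $m\le cQ^k$, the laws of $m$ inputs under the two priors have total variation distance $o(1)$ as $Q\to\infty$.*

By (1), the gap between the first two properties is the largest possible, up to $\eta$. By the third, the exact kernel matrix of the sample gives no further information. Taking $d=1$ and using Theorem 3 gives the following.

**Corollary 6.** *For patch masking with fixed $L\ge3$, $1\le k<L$, $B\ge1$ and $0<\eta<\frac12(1-k/L)$, we have $m^*(B,\eta)=\Theta(Q^k)$.*

### 5.2 Implications for Task-agnostic Metrics

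With the parameters chosen in [ZYT+25], their metric is
$$\tau=\min_{1\le j\le512}\left\{\frac1{1-s_{j+1}^2}+\frac{\sum_{i=1}^js_i^2}{\sum_{i=1}^{512}s_i^2}\right\}.$$

**Corollary 7 (Proof in Appendix C.5).** *For patch masking with fixed $L\ge3$ and $1\le k<L$, estimating $\tau$ within $0.49$ with probability $2/3$ needs $\Omega(Q^k)$ inputs, even given their exact kernel matrix.*

**Remark.** Given the kernel, evaluating the context for one *specified* task is quadratically cheaper. Suppose we observe labels $f(x_i)$ with $|f|\le1$. The average of $f(x_i)k_X^+(x_i,x_j)f(x_j)$ over $i\ne j$ is an unbiased estimate of $\|W^*f\|^2$. The variance formula for U-statistics bounds its variance by $\frac4m+\frac{2}{m(m-1)}\sum_is_i^4$. Since $\sum_i s_i^4\le\mathbb E\,k_X^+(X,X)\le Q^k$, constant accuracy takes only $O(Q^{k/2})$ labeled inputs.

## 6 Conclusion

For two standard families of augmentations, the worst-case data requirement for evaluating a context matches what suffices for learning it. The match is up to a factor $e^{O(\sqrt n)}$ for memoryless augmentations and up to a constant for patch masking. A guarantee for evaluation from a small subsample must therefore assume something about the data, and balanced classes with a large spectral gap are not enough.

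Three questions remain open. First, Theorem 5 fixes $L$, and for fixed $d$ and $\eta$ our constant $c$ is only $\exp(-O(L^3\log L))$. We do not determine the cost of its extreme gap for long inputs over small alphabets. Second, we do not identify the coefficient of $\sqrt n$ in Theorem 4. Third, our bounds are worst-case and do not contradict the experiments in [ZYT+25]. It would be useful to know which property of real data makes those experiments succeed.

## A Proof for Section 3

Let $\Psi=(\psi_i)$ be feasible in Definition 1, and let $(f_j)$ be an orthonormal basis for the span of the $W\tilde\psi_i$. The Gram matrix of the $\tilde\psi_i$ is at most $I$, so
$$\mathrm{Tr}\,\mathrm{Cov}_P[W\Psi]=\sum_{j}\sum_i\langle\tilde\psi_i,W^*f_j\rangle^2\le\sum_j\|W^*f_j\|^2=\mathrm{RT}(W\Psi).\tag{2}$$

Split $W=W'+W''$, where $W'(a|x)=W(a|x)\mathbb 1[W(a|x)\le KR(a)]$. Each row of $W''$ has mass at most $\delta$. For inputs $x_1,\dots,x_m$ and independent uniform signs $\varepsilon_j$,
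$$\begin{aligned}\mathbb E\sup_{|g|\le1}\Big|\frac1m\sum_j\varepsilon_jWg(x_j)\Big|&\le\delta+\frac1m\sum_a\Big(\sum_jW'(a|x_j)^2\Big)^{1/2}\\&\le\delta+\frac1m\sum_a\Big(KR(a)\sum_jW(a|x_j)\Big)^{1/2}\le\delta+\sqrt{K/m}=:r.\end{aligned}$$
The last step is Cauchy–Schwarz.

Let $D_1$ and $D_2$ be the suprema over $|g|\le1$ of $|\int Wg\,d(\hat P-P)|$ and $|\int(Wg)^2d(\hat P-P)|$. Symmetrization gives $\mathbb ED_1\le2r$. Composing with a 2-Lipschitz map that fixes $0$ increases the Rademacher average by a factor of at most $4$ [LT91, Theorem 4.12], so $\mathbb ED_2\le8r$. By Markov's inequality, with probability at least $2/3$,
$$\xi:=B^2(3D_1+D_2)\le42B^2r.$$

If $|g|\le B$, replacing $P$ by $\hat P$ changes each of $\mathrm{Var}[g(A)]$ and $\mathrm{Var}[Wg(X)]$ by at most $\xi$. Apply this to $g=u^\top\Psi$ for all unit vectors $u$. If $\Psi$ is feasible for one of $P,\hat P$ with value $v\le d$, then $\Psi/\sqrt{1+\xi}$ is feasible for the other, with value at least
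$$\frac{v-d\xi}{1+\xi}\ge v-2d\xi\ge v-\epsilon.$$
This proves the first claim. The ratio trace is invariant under scaling, so (2) applied to $\hat\Psi/\sqrt{1+\xi}$ gives $\mathrm{RT}(W\hat\Psi)\ge\Lambda_d^B(\hat P)-\epsilon\ge\Lambda_d^B(P)-2\epsilon$. ∎

## B Proof for Section 4

The upper bound was shown in Section 3. For the lower bound, let $\pi=p^{\otimes n}$, and keep $R$ and $\iota$ from that section. Discard outputs that $w$ never produces, so that $R>0$. Put
$$K_j=\exp(nC+jc\sqrt n),\qquad j=1,2,3,$$
where the constant $c>0$ is chosen in B.4. We show that $m^*>K_1$ for large $n$.

### B.1 Two Random Distributions

Take the nodes $y_0=1$ and $y_j=nj^2$ for $1\le j\le n$, and let $\ell_j=\prod_{i\ne j}y_i/(y_i-y_j)$. By Lagrange interpolation, $F(0)=\sum_j\ell_jF(y_j)$ for every polynomial $F$ of degree at most $n$. For $j\ge1$,
$$|\ell_j|=\frac1{nj^2-1}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le\frac4{nj^2}.$$
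Hence $\sum_{j\ge1}|\ell_j|\le7/n$. Since $\sum_j\ell_j=1$, we have $\ell_0>0$ for $n>7$. Define
$$\sigma_0=\delta_0+\sum_{\ell_j<0}|\ell_j|\,\delta_{y_j/K_2},\qquad \sigma_1=\sum_{\ell_j>0}\ell_j\,\delta_{y_j/K_2}.$$
These measures have the same moments of orders $0,\dots,n$, and their common total mass lies in $[1,1+7/n]$. Their nonzero support points lie in $[1/K_2,\bar\lambda]$, where $\bar\lambda=n^3/K_2$.

For $b\in\{0,1\}$, build a random measure $\omega_b$ on $\mathcal X$ as follows. For each $\lambda>0$ in the support of $\sigma_b$, independently create $\mathrm{Poisson}(\sigma_b(\{\lambda\})/\lambda)$ atoms of mass $\lambda$. Place all atoms at independent positions drawn from $\pi$. Let
$$\Pi_0=\pi+\omega_0,\qquad\Pi_1=\omega_1,\qquad P_b=\Pi_b/\Pi_b(\mathcal X).$$
On the negligible event $\Pi_1=0$, define $P_1$ arbitrarily.

For a deterministic function $\psi$, the integral $\int\psi\,d\Pi_b$ has mean $(1+O(1/n))\int\psi\,d\pi$ and variance at most $2\bar\lambda\|\psi\|_\infty^2$. So $\Pi_b(\mathcal X)\to1$ in probability, and for any uniformly bounded sequence of such functions,
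$$\int\psi\,dP_b-\int\psi\,d\pi\to0\quad\text{in probability}.\tag{3}$$

### B.2 The Samples Are Indistinguishable

Draw a Poisson process of intensity $N\Pi_b$, where $N=2K_1$, and list its points in random order. Given $\Pi_b$ and the number of points, this is an i.i.d. sample from $P_b$. It has at least $K_1$ points with probability $1-o(1)$. It therefore suffices to compare the two Poisson samples.

An atom of mass $\lambda$ appears $\mathrm{Poisson}(N\lambda)$ times. By Poisson thinning, the unconditional law of the sample is as follows. Independently for each $t\ge1$, draw $\mathrm{Poisson}(J_{b,t})$ points from $\pi$ and repeat each $t$ times, where
$$J_{b,t}=\frac{N^t}{t!}\int\lambda^{t-1}e^{-N\lambda}\,d\sigma_b(\lambda).$$
With the convention $0^0=1$, the mass of $\sigma_0$ at zero accounts for the summand $\pi$ of $\Pi_0$.

The total variation distance is thus at most $\sum_t|J_{0,t}-J_{1,t}|$. Expand the exponential and collect the powers $\lambda^i$. Moments of order $i\le n$ cancel, and the others differ by at most $2\bar\lambda^i$. Since $\sum_{t-1+j=i}\frac1{t!\,j!}\le2^i/i!$ and $2N\bar\lambda=4n^3e^{-c\sqrt n}\le1$ for large $n$,
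$$\sum_t|J_{0,t}-J_{1,t}|\le2N\sum_{i>n}\frac{(2N\bar\lambda)^i}{i!}\le\frac{2N}{n!}\to0.$$

### B.3 The Spectrum of $P_0$

Let $\theta=\max_x\Pr[\iota(x,A)>\log K_1\mid x]$. If $\iota(x,A)$ has variance at most $c^2n/2$, Chebyshev's inequality bounds this probability by $1/2$. Otherwise, the Berry–Esseen theorem for bounded independent summands bounds the probability of exceeding the mean by $1/2+O(n^{-1/2})$. Hence $\theta\le1/2+o(1)$.

Split $W=W'+W''$ at level $K_1$ as in Appendix A. Put $\phi_x=W'(\cdot|x)/R\in L^2(R)$. Then $W'g(x)=\langle\phi_x,g\rangle$ and $\|\phi_x\|^2\le K_1$. Also $\mathbb E_\pi[\phi_x\otimes\phi_x]\preceq I$, because $(W'g)^2\le W(g^2)$. Let
$$\xi^2=\Big\|\int\phi_x\otimes\phi_x\,d\omega_0(x)\Big\|.$$

The matrix Chernoff bound [Tro15, Theorem 5.1.1] states that independent positive semidefinite $D\times D$ matrices with $\|Y_j\|\le a$ satisfy
$$\mathbb E\Big\|\sum_j Y_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EY_j\Big\|+a\log D.$$
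Apply it conditionally on the number and masses of the atoms, with $a=\bar\lambda K_1$ and $\log D=O(n)$. Since $\mathbb E\,\omega_0(\mathcal X)\le7/n$, we get $\mathbb E\xi^2\le14/n+O(n^4e^{-c\sqrt n})\to0$.

Now let $g$ satisfy $\int g\,dR=0$. Write $u^2=\int g^2dR$ and $v^2=\int W(g^2)\,d\omega_0$, so that $\int W(g^2)\,d\Pi_0=u^2+v^2$. The maximal correlation of $n$ independent copies of a pair equals that of one copy [Wit75], so $\int(Wg)^2d\pi\le\rho^2u^2$. Cauchy–Schwarz gives $(W''g)^2\le\theta\,W(g^2)$. By the triangle inequality in $L^2(\omega_0)$,
$$\int(Wg)^2d\Pi_0\le\rho^2u^2+(\xi u+\sqrt\theta\,v)^2\le\big(\max\{\rho^2,\theta\}+\xi+\xi^2\big)(u^2+v^2).$$
This bounds the Rayleigh quotient of $W^*W$ on a hyperplane. By the Courant–Fischer theorem, with probability $1-o(1)$,
$$s_1^2(P_0)\le\max\{\rho^2,\tfrac12\}+o(1).\tag{4}$$

### B.4 The Spectrum of $P_1$

Fix $\epsilon>0$ with $2\eta+2\epsilon<\frac12\min\{\rho^2,1-\rho^2\}$. Let $\mu,\nu$ be single-token functions of mean zero and variance one with $\mathbb E[\mu(X_1)\nu(A_1)]=\rho$. For $X\sim\pi$, the vector
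$$\Big(\frac1{\sqrt n}\sum_i\mu(X_i),\ \ \frac\rho{\sqrt n}\sum_i\nu(A_i),\ \ \frac{\iota(X,A)-nC}{\sqrt n}\Big)$$
converges in law to a centered Gaussian vector $(F,G,Z)$. Here $\mathbb EF^2=1$, $\mathbb E(F-G)^2=1-\rho^2$ and $\mathbb EZ^2=V>0$. By symmetry under negation,
$$\mathbb E\big[(F-G)^2\,\mathbb 1[Z\le0]\big]=\tfrac12(1-\rho^2).$$

Let $f(x)$ and $g_0(a)$ be the first two coordinates of the vector above, clipped to $[-T,T]$. Choose $T$ large and then $c$ small. By this convergence, for all large $n$ and $X\sim\pi$,
$$\mathrm{Var}f\ge\tfrac34,\qquad\mathbb E\big[(f(X)-g_0(A))^2\,\mathbb 1[\iota(X,A)\le\log K_3]\big]\le\Big(\frac{1-\rho^2}2+\frac\epsilon2\Big)\mathrm{Var}f.\tag{5}$$
By (3), both inequalities also hold for $X\sim P_1$, up to errors that vanish in probability.

Say that an atom at position $x$ *passes* for a view $a$ if $\iota(x,a)>\log K_3$. Set $g(a)=f(x)$ if exactly one atom passes and $x$ is its position. Otherwise set $g(a)=g_0(a)$.

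Generate $X\sim P_1$ by choosing an atom with probability proportional to its mass. Call the outcome *bad* if some other atom passes for $A$. The positions of the other atoms are independent of $A$, and $\int W(a|x)\,d\pi(x)=R(a)$. By Markov's inequality each of them passes with probability at most $1/K_3$. The expected number of atoms is at most $2K_2$, so the probability of a bad outcome, averaged over $P_1$, is at most $2K_2/K_3\to0$. Moreover,
$$(f(X)-g(A))^2\le(f(X)-g_0(A))^2\,\mathbb 1[\iota(X,A)\le\log K_3]+4T^2\,\mathbb 1[\text{bad}].$$

Conditional expectation is the best predictor in $L^2$. So with probability $1-o(1)$, the distribution $P_1$ satisfies $\mathrm{Var}f\ge\frac12$ and
$$\|W^*\tilde f\|^2\ge\mathrm{Var}f-\mathbb E(f(X)-g(A))^2\ge\Big(\frac{1+\rho^2}2-\epsilon\Big)\mathrm{Var}f\ge\frac14.$$
The function $\psi=W^*\tilde f/\|W^*\tilde f\|$, extended by zero off the support of $P_A$, has variance one and satisfies $|\psi|\le4T$. Also
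$$\mathrm{Var}[W\psi]\ge\frac{\langle W\psi,\tilde f\rangle^2}{\mathrm{Var}f}=\frac{\|W^*\tilde f\|^2}{\mathrm{Var}f}.$$
Therefore, for $B\ge B_0:=4T$,
$$\Lambda_1^B(P_1)\ge\tfrac12(1+\rho^2)-\epsilon.\tag{6}$$

Finally, $\frac12(1+\rho^2)-\max\{\rho^2,\frac12\}=\frac12\min\{\rho^2,1-\rho^2\}$, so the bounds (4) and (6) are more than $2\eta$ apart for large $n$. An evaluator using at most $K_1$ inputs would identify $b$ with probability at least $2/3-o(1)$ under each prior. This contradicts B.2. ∎

## C Proofs for Section 5

Both priors come from covers of one complex. The first cover is connected, and the second is a disjoint union of $d+1$ copies. Random shifts at the vertices make them look identical unless the sample contains a long chain of overlapping faces.

### C.1 The Complex

Let $q\ge d+1$ be a power of two with $q>L^2$. For $i\in[L]$, let $H_i\le\mathrm{SL}_L(\mathbb F_q[t])$ be generated by the matrices $I+(a+bt)E_{j,j+1}$, where $a,b\in\mathbb F_q$, $j\ne i$, and indices are taken modulo $L$.

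After a cyclic reordering of indices, the elements of $H_i$ are upper unitriangular, and their entries at distance $r$ from the diagonal have degree at most $r$. So the $H_i$ have a common order $\Delta\le q^{L^3}$, and all their entries have degree at most $L-1$. For $u\ge L$ they embed in
$$G_u=\mathrm{SL}_L(\mathbb F_q[t]/(t^u)).$$
This group is generated by elementary matrices, since the ring is local.

Consider the complex whose vertices of type $i$ are the cosets $gH_i$, and whose top faces are $\{gH_1,\dots,gH_L\}$ for $g\in G_u$. The *link graph* of a face $F$ gives a pair $\{v,v'\}$ outside $F$ a weight equal to the number of top faces containing $F\cup\{v,v'\}$.

**Theorem 8 ([KO18, Theorem 1.4]; see also [HS19, Theorem 5.7]).** *Let $L\ge3$ and $u\ge L$. For every face with at most $L-2$ vertices, including the empty face, the random walk on its link graph has second largest eigenvalue at most $\gamma=1/(\sqrt q-L+2)$.*

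Fix $q$ so large that $\beta:=\big(\frac{1+\gamma}{1-\gamma}\big)^L\le1+\eta$. The next lemma is a standard local-to-global bound in the style of [KO20].

**Lemma 9.** *Let $Y$ be a uniform top face and $S$ an independent uniform $k$-subset of $[L]$. Every function $f$ satisfies $\mathrm{Var}\,\mathbb E[f(Y)\mid S,Y_S]\le(k/L+\eta)\mathrm{Var}f(Y)$.*

*Proof.* Reveal the vertices of $Y$ in uniformly random order. Let $f_j$ be the conditional expectation of $f(Y)$ after $j$ steps, and let $V_j=\mathbb E(f_{j+1}-f_j)^2$.

Given the first $j\le L-2$ vertices, the next two form a random edge of the link graph, and the next one is a uniform endpoint of that edge. The operator $D$ that averages from edges to endpoints satisfies $DD^*=(I+\text{walk})/2$. It therefore multiplies variances by at most $(1+\gamma)/2$. This gives $V_j\le\frac{1+\gamma}2(V_j+V_{j+1})$, and hence $V_i\le\beta V_j$ for all $i<j$. It follows that $\sum_{j<k}V_j\le\beta\frac kL\sum_{j<L}V_j$, which implies the claim. ∎

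### C.2 Short Names for Vertices

Let $Q'=\lfloor Q/(d+1)\rfloor$ and $c_1=(32k2^L\Delta)^{-1}$. Take the largest $u$ with $|G_u|\le c_1Q'^k$, and write $G=G_u$ and $M=|G|$. Since $|G_{u+1}|/|G_u|=q^{L^2-1}$, we have $M=\Theta(Q^k)$, and $u\to\infty$ as $Q\to\infty$.

**Lemma 10.** *For large $Q$, each vertex $v$ of the complex of $G$ can be given a name $e(v)\in[Q']$ so that every $k$-vertex face is determined by the types and names of its vertices.*

*Proof.* Choose the names independently and uniformly. For each pair of distinct $k$-vertex faces with the same set of types, consider the event that their names agree in every type. Its probability is $Q'^{-k}$ if the faces are disjoint, and at most $1/Q'$ otherwise.

Each vertex lies in at most $\Delta$ top faces. So for large $Q$, the probabilities of the events involving a given face sum to at most
$$MQ'^{-k}+k\Delta/Q'\le2c_1.$$
An event involves at most $2k$ vertices, and each vertex lies in at most $2^L\Delta$ faces. Thus the events sharing a vertex with a given event, itself included, have total probability at most $2k\cdot2^L\Delta\cdot2c_1=1/8$. Under this condition, the asymmetric Lovász local lemma [MR02, Chapter 19] states that all the events can be avoided simultaneously. ∎

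### C.3 The Two Priors

Let $\tilde G=G_{u+1}$. Reduction modulo $t^u$ maps $\tilde G$ onto $G$, with kernel $N=\{I+t^uZ:\mathrm{Tr}\,Z=0\}$. The map $I+t^uZ\mapsto Z_{12}$ is a homomorphism from $N$ onto $(\mathbb F_q,+)$. Composing it with a projection gives a surjective homomorphism
$$\chi:N\to\Gamma:=\mathbb F_2^{\log_2(d+1)}.$$

For each vertex $v=gH_i$, fix an element $r_v\in\tilde G$ whose reduction lies in the coset $v$. Every $\tilde g$ whose reduction lies in $v$ has a unique expression $\tilde g=nr_vh$ with $n\in N$ and $h\in H_i$. Put $\chi_i(\tilde g)=\chi(n)$. Then
$$\chi_i(n\tilde gh)=\chi(n)+\chi_i(\tilde g)\qquad\text{for all }n\in N,\ h\in H_i.\tag{7}$$

Identify $[Q']\times\Gamma$ with a subset of $[Q]$. Given a map $z$ from vertices to $\Gamma$, define two distributions of $X=(X_1,\dots,X_L)$.

- **$P_{0,z}$:** draw $\tilde g\in\tilde G$ uniformly, and let $g$ be its reduction. With $v_i=gH_i$, set $X_i=(e(v_i),\,z(v_i)+\chi_i(\tilde g))$.
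- **$P_{1,z}$:** draw $g\in G$ and a class $y\in\Gamma$ independently and uniformly. With $v_i=gH_i$, set $X_i=(e(v_i),\,z(v_i)+y)$.

The prior $\mathcal P_b$ draws $z$ uniformly and returns $P_{b,z}$.

### C.4 Proof of Theorem 5

**Property 1.** By (7), under $P_{0,z}$ the patch $X_i$ is a function of $Y_i=\tilde gH_i$. So $X$ is a function of $Y$, and $A$ is a function of $(S,Y_S)$. Conditioning on less information cannot increase the variance of a conditional expectation. Lemma 9 for $\tilde G$ therefore gives $s_1^2\le k/L+\eta$.

**Property 2.** Fix $z$. By Lemma 10, a view determines $(v_i)_{i\in S}$, and hence $y$. So the $d$ nontrivial characters of $\Gamma$, evaluated at $y$, are orthonormal $\pm1$-valued singular functions with singular value $1$. A function orthogonal to these and to the constants has mean zero in every class. Applying Lemma 9 for $G$ within each class, as above, gives $s_{d+1}^2\le k/L+\eta$.

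**Property 3.** Let $H_S=\bigcap_{i\in S}H_i$. Because all entries have degree less than $u$, this intersection is the same whether it is computed in $G$ or in $\tilde G$. Given $S$, each face $(v_i)_{i\in S}$ has probability $|H_S|/M$.

Under $P_{1,z}$, such a face yields $d+1$ equally likely views. Under $P_{0,z}$, given the face, $\tilde g$ is uniform on $N\hat gH_S$ for some $\hat g$. By (7), the face again yields $d+1$ equally likely views. Distinct faces yield distinct views by Lemma 10. So in both cases, every view of positive probability has
$$P_A(S,x_S)=\binom Lk^{-1}\frac{|H_S|}{(d+1)M}.$$
Hence, for $x,x'$ in the support,
$$k_X^+(x,x')=\binom Lk^{-1}\sum_{|S|=k}\mathbb 1[x_S=x'_S]\,\frac{(d+1)M}{|H_S|}.$$
This expression depends on neither $b$ nor $z$.

**Property 4.** Suppose $m\le q^{-2L^3}M/(3L\Delta)$. This bound is $\Theta(Q^k)$. Under both priors, the elements $g_1,\dots,g_m$ behind the sample are independent and uniform in $G$, and they are independent of $z$. Join $j$ and $j'$ if $g_jH_i=g_{j'}H_i$ for some $i$. Let $\ell=\lfloor u/L\rfloor$.

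*Components are small.* A fixed tree on $\ell+1$ indices is present with probability at most $(L\Delta/M)^\ell$. There are $\binom m{\ell+1}(\ell+1)^{\ell-1}\le(3m)^{\ell+1}$ such trees. Also $3m\le M\le q^{L^2u}\le q^{L^3(\ell+1)}$. So the probability that some component has more than $\ell$ indices is at most
$$3m\Big(\frac{3mL\Delta}M\Big)^\ell\le q^{L^3(\ell+1)-2L^3\ell}\to0.$$
From now on, condition on $g_1,\dots,g_m$ with no such component.

*Small components lift consistently.* In each component choose a root $g_*$ and a lift $\hat g_*\in\tilde G$. Each element of the component has the form $g_j=g_*U_j$, where $U_j$ is a product of at most $\ell-1$ elements of $\bigcup_iH_i$, computed over $\mathbb F_q[t]$. Put $\hat g_j=\hat g_*U_j\in\tilde G$.

Suppose $g_{j'}=g_jh$ with $h\in H_i$. Then $U_{j'}\equiv U_jh\pmod{t^u}$. Both sides have degree at most $\ell(L-1)<u$, so they are equal as polynomial matrices. Thus $\hat g_{j'}=\hat g_jh$. By (7), the value $\chi_i(\hat g_j)$ depends only on the vertex $v=g_jH_i$. Call it $\zeta(v)$.

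*The samples have the same law.* Under $\mathcal P_0$ we have $\tilde g_j=n_j\hat g_j$, with $n_j$ independent and uniform in $N$. By (7), the second entry of patch $i$ of input $j$ is
$$z(v)+\zeta(v)+\chi(n_j),\qquad v=g_jH_i.$$
On the visited vertices, $z+\zeta$ is uniformly distributed. The values $y_j=\chi(n_j)$ are independent, uniform, and independent of $z+\zeta$. This is exactly the conditional law of the sample under $\mathcal P_1$. The total variation distance is therefore at most the probability of a large component, which tends to zero. ∎

### C.5 Proof of Corollary 7

Apply Theorem 5 with $d=511$, and put $\theta=k/L$. For each $S$, the vector $X_S$ takes at least $M/\Delta$ values, so some patch takes at least $(M/\Delta)^{1/k}$ values. For large $Q$, (1) and the Courant–Fischer theorem then give $s_{513}^2\ge\theta$ under both priors.

Under $\mathcal P_0$, the term $j=1$ gives
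$$\tau\le\frac1{1-\theta-\eta}+\frac{\theta+\eta}{512\,\theta}.$$
Under $\mathcal P_1$, the terms with $j<511$ are infinite, so
$$\tau\ge\frac1{1-\theta}+\frac{511}{512}.$$
For small $\eta$, these bounds differ by more than $0.99$. An estimate within $0.49$ would distinguish the two priors, which Property 4 rules out for $m\le cQ^k$. ∎
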